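# In Bounded Gaussian Regression, Sign Bets on the Squared Loss Nearly Match Every Model-X Test and Exponential E-values Do Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model can be turned into a sequential model-X test of conditional independence in two ways. The exponential e-value estimates the log-optimal e-variable. The antisymmetric e-value only tests whether two losses are exchangeable, yet it often performs better. We compare both with the best possible test, giving each its best learning algorithm. We assume a known model-X kernel, the squared loss, and betting parameters chosen before the current observation.

Our main setting has a bounded regression function and standard Gaussian noise, so the exponential e-value has no approximation error. It can nevertheless need arbitrarily many observations on classes that a fixed sign bet tests with a constant number. In contrast, whenever any test succeeds with $n$ observations at constant error probabilities, sign bets succeed with
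$$n^{1+(\log 3+o(1))/\log\log n}.$$
The constant $\log 3$ is optimal for sign, tanh and clipped bets. Ignoring small loss differences lowers the bound to $n\operatorname{polylog}n$. For responses in $[0,1]$ with $s$-Hölder conditional densities bounded above and below, the worst-case cost of sign bets is $n^{1+1/s}$ up to logarithms. The predictors in our upper bounds are designed for testing rather than accuracy.

## 1 Introduction

Many scientific questions ask whether an input $X$ carries information about a response $Y$ beyond what the other inputs $Z$ provide. The corresponding null hypothesis is $X\perp\!\!\!\perp Y\mid Z$. The *model-X* assumption (Candès et al., 2018) makes it testable by taking the law of $X$ given $Z$ as known. One can then replace $X$ by a resampled dummy and check whether a fitted model predicts worse.

When data arrive sequentially, this check can be made through e-values, which permit continuous monitoring. The log-optimal e-value requires the conditional density of the response (Grünwald et al., 2024), whereas most machine learning models output a point prediction. Reyero-Lobo et al. (2026) study two ways to bridge this gap. Their *exponential* e-value turns the loss into a pseudo-density. The *antisymmetric* e-values of Shaer et al. (2023) bet on the difference between the losses with and without the dummy. Reyero-Lobo et al. find that the second approach can win although it tests a larger null. They attribute this to approximation and estimation errors, and compare the two for a fixed predictor.

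We ask how far each construction can be from the best possible test once the predictor must be learned. Consider the model
$$Y=m(X,Z)+\zeta,\qquad |m|\le R,\qquad \zeta\sim\mathcal N(0,1)\text{ independent of }(X,Z),\tag{1}$$
where $m$ belongs to an arbitrary class. Suppose that some test, for example a randomization test that refits a model on every resample, has both error probabilities at most $1/4$ with $n$ observations. For the squared loss and fixed $R\ge1$, we obtain the following worst-case sample sizes, training included.

| E-value, with its best learner | Worst-case number of observations |
|---|---|
| Exponential | unbounded, already for a fixed $n$ |
| Sign, tanh or clipped bets | $n^{1+(\log3+o(1))/\log\log n}$ |
| Thresholded sign bets | at most $Cn\log^{10}n$ |

Model (1) favours the exponential e-value, since it is exactly log-optimal when $m$ is known. Once $m$ must be learned, the worst-case comparison reverses.

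## 2 Problem statement

We observe i.i.d. copies of $(X,Y,Z)$. Given a known kernel $K$, the null is
$$\mathcal P_K=\{P:\ X\perp\!\!\!\perp Y\mid Z,\ \ P_{X\mid Z}=K\}.$$
Alternatives $Q$ also satisfy $Q_{X\mid Z}=K$. The dummy $\widetilde X$ is drawn from $K(\cdot\mid Z)$, independently of $(X,Y)$ given $Z$.

An e-variable is a nonnegative $E$ with expectation at most one under $\mathcal P_K$. Its e-power is $\mathbb E_Q\log E$. The growth-rate optimal (GRO) e-variable is $f_{Y\mid X,Z}/f_{Y\mid Z}$, and its e-power is the conditional mutual information $I=I(X;Y\mid Z)$ (Grünwald et al., 2024).

For a real-valued predictor $\widehat m$, write
$$T=(Y-\widehat m(X,Z))^2,\qquad \widetilde T=(Y-\widehat m(\widetilde X,Z))^2,\qquad D=\widetilde T-T.$$
The two constructions are
$$E_{\exp}=\frac{e^{-\eta T}}{\mathbb E[e^{-\eta\widetilde T}\mid Y,Z]}\qquad\text{and}\qquad W=1+\lambda g(D),\tag{2}$$
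where $\lambda\in[0,1]$ and $g:\mathbb R\to[-1,1]$ is odd. Under (1), the choice $\widehat m=m$, $\eta=1/2$ makes $E_{\exp}$ the GRO e-variable.

We call $W$ a *concave bet* if $g$ is nondecreasing and concave on $[0,\infty)$. This includes the *sign bet* $g=\operatorname{sign}$, the tanh bet, and clipped coin-betting. The *thresholded sign bet* has $g(D)=\operatorname{sign}(D)\mathbf 1\{|D|>M\}$.

Before each round, a *learner* chooses one predictor and the betting parameters, using past data and independent randomness. The test rejects when its wealth, the product of the e-values, reaches $1/\alpha$. Reyero-Lobo et al. note that $\eta$ and $\lambda$ could also depend on the current response, but do not use this in practice. We exclude it.

**Response families.** We consider two families of laws for $Y$, both closed under mixtures.

- $\mathcal G_R$ consists of the laws of $V+\zeta$, where $|V|\le R$ and $V$ is independent of $\zeta\sim\mathcal N(0,1)$.
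- $\mathcal H_s$ consists of the laws on $[0,1]$ with a density $f\in[1/2,2]$ satisfying $|f^{(r)}(y)-f^{(r)}(y')|\le|y-y'|^{s-r}$, where $r=\lceil s\rceil-1$.

We say that $Q$ *has responses in* $\mathcal D$ if every conditional law of $Y$ given $(X,Z)$ lies in $\mathcal D$. No regularity in $(X,Z)$ is assumed. Model (1) has responses in $\mathcal G_R$.

A class of alternatives is *$n$-testable* if some test on $n$ observations has level $1/4$ under $\mathcal P_K$ and power at least $3/4$ throughout the class. A type of e-value *needs* $N$ observations if no learner attains these error probabilities at a smaller horizon, using the threshold $1/\alpha=4$. Constants $c,C$ and terms $o(1)$ depend only on $R$ or $s$.

**Earlier work.** Shaer and Romano (2023) train predictors for power instead of accuracy. Predictor-based and likelihood-based e-values are compared empirically in *Copula E-values for Conditional Independence* (2026). Ramdas (2026) obtains asymptotic log-optimality in two-sample testing with learned class probabilities. Gerber et al. (2023) prove that classifier tests are nearly minimax optimal for several specific classes. These results do not bound the efficiency of (2), where the loss is fixed and the class is arbitrary.

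Our proofs borrow several ideas.

- The order $1/\log\log n$, and the use of Hermite expansions to reach it, appear in the comparison of Hellinger and total variation distances between Gaussian mixtures by Jung and Gao (2026).
- Quantizing a statistic at logarithmic cost is known from Bhatt et al. (2021) and Pensia et al. (2024).
- To extract a statistic from a test, we combine Doob martingales, as in Koning and van Meer (2026), with the reverse-martingale argument of Aden-Ali et al. (2023).
- Hiding a latent variable in $Z$ goes back to Shah and Peters (2020). Detecting interactions through variances is familiar in genetics (Paré et al., 2010).

## 3 Analysis under the alternative

### 3.1 Exponential e-value

Let $X$ be uniform on $\{-1,1\}$, and let $Z$ be independent of $X$ and uniform on $\{1,\dots,k\}$. In model (1), consider an effect whose direction varies across strata:
$$m_\sigma(x,z)=\tfrac14\,\mathbf 1\{x=1\}\,\sigma_z,\qquad\sigma\in\{-1,1\}^k.$$

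**Theorem 3.1 (Failure without approximation error).** *For every learner, every $\alpha\in(0,1)$ and every $N$, there is a $\sigma$ for which the squared-loss exponential e-process reaches $1/\alpha$ by time $N$ with probability at most*
$$\sqrt\alpha+N^2/k.$$
*For every $k$ and $\sigma$, and all $\alpha,\beta\le1/4$, the sign bet with predictor $\widehat m(x,z)=1+x$ and a fixed stake rejects within $C\log(1/(\alpha\beta))$ observations with probability at least $1-\beta$.*

A learner that does not know $\sigma$ faces a mixture of Gaussians in which $X$ changes the variance but not the mean. The exponential e-value can become more cautious only by lowering $\eta$ or shrinking the predictor. Both make the bet nearly linear in $Y$, and so blind to the variance. Lowering $\lambda$ in an antisymmetric bet preserves its shape.

### 3.2 Antisymmetric e-values

The next two theorems show that sign bets have no comparable failure within our response families. Each holds in the three cases below, with a factor $\Psi(x)$ defined for $x\ge16$.

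| Case | Family $\mathcal D$ | Bet | $\Psi(x)$ |
|---|---|---|---|
| (a) | $\mathcal G_R$ | sign | $x^{(\log3+o(1))/\log\log x}$ |
| (b) | $\mathcal G_R$ | thresholded sign | $C\log^{10}x$ |
| (c) | $\mathcal H_s$ | sign | $Cx^{1/s}\log^{2+1/s}x$ |

The first theorem applies to any e-variable, including any estimate of the GRO e-variable.

**Theorem 3.2 (E-power).** *Let $E(X,Y,Z)$ be an e-variable and let $0<\varepsilon\le1/16$. In each of the cases (a)–(c), one can construct from $E$, without data, a random predictor and random betting parameters such that*
$$\mathbb E_Q\log W\ \ge\ \frac{\mathbb E_Q\log E-\varepsilon}{\Psi(1/\varepsilon)}$$
*simultaneously for all $Q$ with responses in $\mathcal D$ and $\mathbb E_Q\log E\ge\varepsilon$.*

Take $E$ to be GRO and $\varepsilon=I/2$. In case (a), the sign of one loss difference then has e-power at least $I^{1+(\log3+o(1))/\log\log(1/I)}$ as $I\to0$.

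The second theorem also accounts for learning.

**Theorem 3.3 (Sample size).** *Let $\phi$ be any test of $\mathcal P_K$ with level $1/4$ on $n\ge16$ observations, and let $\alpha,\beta\le1/4$. In each of the cases (a)–(c), there is a learner with the following property. If $Q$ has responses in $\mathcal D$ and $\phi$ has power at least $3/4$ against $Q$, then with probability at least $1-\beta$ the wealth reaches $1/\alpha$ within*
$$n\,\Psi(n)\log\frac1{\alpha\beta}$$
*observations, training included.*

The factor $\Psi$ does not depend on the kernel, the class of alternatives, or the dimension of $Z$. It bounds the combined cost of the three errors identified by Reyero-Lobo et al.: null enlargement, approximation and estimation.

### 3.3 Optimality of the rates

**Theorem 3.4 (Lower bounds).** *Let $K$ be uniform on $\{-1,1\}$. For all large $n$:*

1. *There is an $n$-testable class of models (1), with $R=1$, on which concave bets need $n^{1+(\log3-o(1))/\log\log n}$ observations.*
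2. *There is an $n$-testable alternative with responses in $\mathcal H_s$ on which concave bets need $c\,n^{1+1/s}$ observations.*

*There are also sequences of alternatives with $I\to0$ and responses in $\mathcal G_1$, respectively $\mathcal H_s$, against which every concave bet has e-power at most $I^{1+(\log3-o(1))/\log\log(1/I)}$, respectively $CI^{1+1/s}$. All these bounds persist when each bet is averaged over any number of dummies.*

The constant has a short explanation. At sample size $n$, about $J=\log n/\log\log n$ Hermite coefficients of a Gaussian mixture are visible. A perturbation of degree $J$ can place its information in the tails, while a concave bet pays variance on the whole line. The worst possible ratio is $3^{J+o(J)}$. A thresholded bet can stake only on a tail, which is why case (b) is better.

## 4 Analysis under the null

The response families are used only to establish power. Under any $P\in\mathcal P_K$, the losses $T$ and $\widetilde T$ are exchangeable given the past and the learner's randomness. Hence $W$ has conditional mean one. Ville's inequality bounds the probability of ever rejecting by $\alpha$, whatever the law of $Y$ given $Z$. The tests of Section 3.2 therefore remain exactly valid when the noise model is wrong.

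## 5 Discussion

With bounded signal and Gaussian noise, a point predictor and one loss comparison per observation come within $n^{o(1)}$ of every test. Estimating the GRO e-variable through the correctly specified exponential form has no such guarantee, even with a learned temperature.

The lower bounds apply to every learning algorithm, but they concern the one-observation e-values (2). They do not cover other losses, response-dependent parameters, bets on batches, or averages of exponential e-values.

The upper bounds use randomized two-valued predictors built from another e-variable or test. They do not show that least-squares training is sufficient, and we make no claim of computational efficiency or of gains at practical sample sizes. Finding a standard training objective with the same guarantee remains open, as does the case of an estimated kernel.

# Supplementary Materials

## A Algorithms

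Write $F(h)=\int h\,dF$. A *cut* is a function $c(y)=\operatorname{sign}(y-t)\mathbf 1\{|y-t|>w\}$ with $w\ge0$. It is *plain* if $w=0$.

**Definition A.1.** Let $A\ge1$ and $0<\varepsilon<1$. An *$(A,\varepsilon)$-representation* of $\mathcal D$ consists of a probability measure $\rho$ on indices $\omega$, cuts $c_\omega$, and linear maps $h\mapsto a_\omega$ given by a measurable integral kernel. For every measurable $h:\mathbb R\to[-1,1]$ and every $F\in\mathcal D$, we require
$$|a_\omega|\le1,\qquad\int a_\omega^2\,F(c_\omega^2)\,d\rho\le F(h^2),\tag{3}$$
$$\Big|F(h)-A\int a_\omega F(c_\omega)\,d\rho\Big|\le\varepsilon+\sqrt{\varepsilon F(h^2)}.\tag{4}$$

**Algorithm 1 (Sign betting from a statistic).**

*Input:* a statistic $h(x,y,z)\in[-1,1]$ and an $(A,\varepsilon)$-representation.

Let $a_\omega(x,z)$ be the coefficients of $h(x,\cdot,z)$. Put $v_0=\varepsilon/(2A)$ and $L=\log(1/v_0)$. In each round:

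1. Independently draw $\omega\sim\rho$, a uniform sign $\sigma$, and $v\in[v_0,1]$ with density $1/(Lv)$. Let $(t,w)$ be the parameters of $c_\omega$.
2. Set $u(x,z)=\mathbf 1\{\sigma a_\omega(x,z)>v\}$ and $\widehat m=t+\sigma(2u-1)$.
3. Set $\lambda=v/(2A)$ and $M=4w$.
4. Observe $(X,Y,Z)$, draw $\widetilde X$, and multiply the wealth by $W=1+\lambda\operatorname{sign}(D)\mathbf 1\{|D|>M\}$.

With plain cuts, this is a sign bet.

## B Proofs

Given $Q$, let $P\in\mathcal P_K$ be the law of $(\widetilde X,Y,Z)$. Define the *signal* of a statistic $h$ by
$$S_Q(h)=\mathbb E_Q[h-h^2]-\mathbb E_P[h+h^2].$$
It is concave in $h$. We will use
$$e^x-1\ge x+\frac{x^2}{2+|x|}.\tag{5}$$
For $x\ge0$ this is immediate. For $x<0$ it is the inequality $e^{-|x|}\ge(2-|x|)/(2+|x|)$.

### B.1 From a statistic to a sign bet

**Lemma B.1.** *If $|f|\le1$ and $\mathbb E_P[f+f^2/3]\le0$, then $h=(f+f^2/4)/20$ satisfies $S_Q(h)\ge\mathbb E_Q[f+f^2/6]/20$.*

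*Proof.* We have $h^2\le f^2/240$. Hence $h+h^2\le(f+f^2/3)/20$ and $h-h^2\ge(f+f^2/6)/20$. ∎

**Lemma B.2.** *If $Q$ has responses in $\mathcal D$, each round of Algorithm 1 satisfies*
$$\mathbb E_Q\log W\ \ge\ 1-\mathbb E_Q[1/W]\ \ge\ \frac{S_Q(h)-4\varepsilon}{4A^2\log(2A/\varepsilon)}.$$

*Proof.* Write $u=u(X,Z)$ and $\widetilde u=u(\widetilde X,Z)$. Expanding the squares gives $D=4\sigma(u-\widetilde u)(Y-t)$. Therefore
$$G:=W-1=\lambda\sigma(u-\widetilde u)\,c_\omega(Y).$$
Integrating over $(\sigma,v)$ with everything else fixed,
$$\mathbb E_{\sigma,v}[\lambda\sigma u]=\frac{\operatorname{sign}(a_\omega)(|a_\omega|-v_0)_+}{4AL},\qquad \mathbb E_{\sigma,v}[\lambda^2u]\le\frac{a_\omega^2}{16A^2L}.$$
The first numerator is within $v_0$ of $a_\omega$.

Put $\Delta=\mathbb E_Qh-\mathbb E_Ph$ and $\Sigma=\mathbb E_Qh^2+\mathbb E_Ph^2$. Under both $Q$ and $P$, the law of $Y$ given the inputs belongs to $\mathcal D$. Apply (4) conditionally under each, together with $\sqrt{\varepsilon x}\le(\varepsilon+x)/2$. This gives
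$$\mathbb EG\ge\frac1{4AL}\Big(\frac{\Delta-3\varepsilon-\Sigma/2}{A}-2v_0\Big)=\frac{\Delta-\Sigma/2-4\varepsilon}{4A^2L}.$$
Since $(u-\widetilde u)^2\le u+\widetilde u$, condition (3) gives $\mathbb EG^2\le\Sigma/(16A^2L)$.

Finally, $|G|\le1/2$, so $\log W\ge1-1/W\ge G-2G^2$. The claim follows from $S_Q(h)=\Delta-\Sigma$. ∎

### B.2 Representations by cuts

Let $\gamma$ be the standard normal density, and write $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$. Let $e_j$ be its orthonormal Hermite polynomials, so that
$$\gamma(y-v)=\gamma(y)\sum_{j\ge0}\frac{v^j}{\sqrt{j!}}\,e_j(y).\tag{6}$$
Put $q_j(y)=e_j(\sqrt2\,y)$. The Hermite functions $H_j=\pi^{-1/4}q_je^{-y^2/2}$ are orthonormal in $L^2(dy)$, and
$$yH_j=\sqrt{\tfrac j2}H_{j-1}+\sqrt{\tfrac{j+1}2}H_{j+1},\qquad H_j'=\sqrt{\tfrac j2}H_{j-1}-\sqrt{\tfrac{j+1}2}H_{j+1}$$
(Szegő, 1975). Combine these relations with $\|f\|_\infty^2\le\|f\|_2\|f'\|_2$ and the Cauchy–Schwarz inequality. For $J\ge1$ and $f\in\operatorname{span}(H_0,\dots,H_J)$, we obtain
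$$\|(1+y^2)f'\|_\infty\le CJ^2\|f\|_2,\qquad\int(1+|y|)|f|\,dy\le CJ\|f\|_2.\tag{7}$$

**Lemma B.3.** *For every $j\ge0$, we have $3^j/(2j+1)\le\|q_j\|_\gamma^2\le3^j$.*

*Proof.* Mehler's formula states that $\sum_jr^je_j(x)^2=(1-r^2)^{-1/2}\exp(rx^2/(1+r))$. Substitute $x=\sqrt2\,y$ and integrate against $\gamma$. For $0\le r<1/3$,
$$\sum_jr^j\|q_j\|_\gamma^2=\big((1-r)(1-3r)\big)^{-1/2}.$$
Thus $\|q_j\|_\gamma^2=\sum_{i\le j}d_id_{j-i}3^i$, where $d_i=\binom{2i}{i}4^{-i}$. Conclude using $\sum_{i\le j}d_id_{j-i}=1$ and $d_j\ge1/(2j+1)$. ∎

**Lemma B.4.** *For $0<\varepsilon\le1/16$, there are $(A,\varepsilon)$-representations as follows:*

- *(a) of $\mathcal G_R$ by plain cuts, with $A^2=(1/\varepsilon)^{(\log3+o(1))/\log\log(1/\varepsilon)}$;*
- *(b) of $\mathcal G_R$ by general cuts, with $A\le C\log^4(1/\varepsilon)$;*
- *(c) of $\mathcal H_s$ by plain cuts, with $A^2\le C\varepsilon^{-1/s}$.*

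*Proof of (a).* Let $b=\lceil R+\sqrt{2\log(4/\varepsilon)}\rceil$. Every $F\in\mathcal G_R$ gives mass at most $\varepsilon/2$ to $\{|y|>b\}$. On $[-b,b]$ its density is at least $\gamma/\Gamma$, where $\Gamma=e^{Rb+R^2/2}$. Hence $h_0=h\mathbf 1_{[-b,b]}$ satisfies
$$|F(h)-F(h_0)|\le\varepsilon/2,\qquad\|h_0\|_\gamma^2\le\Gamma F(h^2).$$
Define
$$\psi=\sqrt2\,\pi^{1/4}\sum_{j\le J}\langle h_0,q_j\rangle_\gamma H_j.$$
Orthonormality of the $H_j$ gives $\langle\psi,q_j\rangle_\gamma=\langle h_0,q_j\rangle_\gamma$ for $j\le J$. So $\psi-h_0$ is $\gamma$-orthogonal to all polynomials of degree at most $J$. By Lemma B.3,
$$\|\psi\|_\gamma^2\le\|\psi\|_2^2\le C3^J\Gamma F(h^2).$$
By (6) and Cauchy–Schwarz,
$$|F(h_0)-F(\psi)|^2\le C3^J\Gamma F(h^2)\sum_{j>J}\frac{R^{2j}}{j!}.$$
Choose the smallest $J\ge1$ for which the coefficient of $F(h^2)$ is at most $\varepsilon$. The logarithm of the last sum is $-J\log J+O(J)$, and $\log\Gamma=O(\sqrt{\log(1/\varepsilon)})$. Therefore
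$$J=(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

Since $\psi$ vanishes at infinity, $\psi(y)=\frac12\int\psi'(t)\operatorname{sign}(y-t)\,dt$. Take $\rho$ to be the standard Cauchy law of $t$, and set
$$a_t=\frac{\pi(1+t^2)\psi'(t)}{2A},\qquad A=CJ^2\sqrt{3^J\Gamma}.$$
For large enough $C$, (7) gives $a_t^2\le F(h^2)\le1$. Conditions (3) and (4) follow, and $A^2$ has the stated size. ∎

*Proof of (b) and (c).* Both use piecewise polynomials. Partition an interval into $B$ equal bins. On a bin $\mathsf I$, let $h_{\mathsf I}$ be the $L^2(dy)$ projection of $h$ onto polynomials of degree at most $k$, and let $r_{\mathsf I}\le1$ be the root mean square of $h$. The Legendre expansion and Markov's polynomial inequality give
$$|h_{\mathsf I}|\le(k+1)r_{\mathsf I},\qquad|h_{\mathsf I}'|\le2k^2(k+1)r_{\mathsf I}/|\mathsf I|.$$

Let $\nu_{\mathsf I}$ be the distributional derivative of $h_{\mathsf I}\mathbf 1_{\mathsf I}$. It has total mass zero, and $h_{\mathsf I}(y)\mathbf 1_{\mathsf I}(y)=\int\mathbf 1\{y>t\}\,d\nu_{\mathsf I}(t)$ almost everywhere.

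Let $\rho$ choose $\omega=(\mathsf I,t)$ as follows. The bin is uniform, and $t$ is its left endpoint, its right endpoint, or a uniform interior point, each with probability $1/3$. The density of $\nu_{\mathsf I}$ with respect to $\rho$ is then bounded in absolute value by
$$6B(k+1)^3r_{\mathsf I}.\tag{8}$$

*Case (c).* Use $B=\lceil(2/\varepsilon)^{1/(2s)}\rceil$ bins on $[0,1]$ and $k=\lceil s\rceil-1$. Take plain cuts at $t$, with $Aa_\omega$ equal to half the density of $\nu_{\mathsf I}$. Then $A\int a_\omega c_\omega\,d\rho=\sum h_{\mathsf I}\mathbf 1_{\mathsf I}$.

On each bin, the density of $F$ is within $B^{-s}$ of a polynomial of degree $k$. So the error in (4) is at most $B^{-s}\|h\|_2\le\sqrt{\varepsilon F(h^2)}$. Since $B^{-1}\sum r_{\mathsf I}^2\le2F(h^2)$, the bound (8) gives (3) with $A=CB$.

*Case (b).* Use $B=2b^2$ bins of length $1/b$ on $[-b,b]$, with $b$ as in (a). For a left endpoint $y_0$ and $|v|\le R$,
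$$\frac{\gamma(y_0+\tau/b-v)}{\gamma(y_0-v)}=\exp\Big(-\frac{(y_0-v)\tau}{b}-\frac{\tau^2}{2b^2}\Big).$$
This lies in $[e^{-3},e^3]$ for $\tau\in[0,1]$, and has modulus at most $e^6$ for complex $|\tau|\le2$. By Cauchy's estimates and mixing over $v$, the density $f$ of $F$ is within $e^62^{-k}f(y_0)$ of a polynomial of degree $k$ on the bin. Consequently
$$\Big|\int_{\mathsf I}(h-h_{\mathsf I})\,dF\Big|\le e^92^{-k}F(\mathsf I),\qquad r_{\mathsf I}^2F(\mathsf I)\le C\int_{\mathsf I}h^2\,dF.$$
Choose $k=O(\log(1/\varepsilon))$ with $e^92^{-k}\le\varepsilon/2$.

For $\mathsf I\subset[0,b]$, use the cut $\mathbf 1\{y>t\}-\mathbf 1\{y<-3b\}$. For $\mathsf I\subset[-b,0]$, use $\mathbf 1\{y>3b\}-\mathbf 1\{y<t\}$. Let $Aa_\omega$ be the density of $\nu_{\mathsf I}$. Because $\nu_{\mathsf I}$ has mass zero, these cuts again represent $\sum h_{\mathsf I}\mathbf 1_{\mathsf I}$, which proves (4).

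It remains to check (3). For $t\in\mathsf I\subset[0,b]$ and $F=\mathcal N(v,1)$, we have $-R\le t-v\le2b$. The Mills ratio is bounded on $[-R,\infty)$, so
$$F(c_\omega^2)\le2F((t,\infty))\le C\gamma(t-v)\le CbF(\mathsf I).$$
The resulting bound $F(c_\omega^2)\le CbF(\mathsf I)$ extends to negative bins by symmetry and to mixtures by linearity. Together with (8), it gives (3) for $A=Cb^2(k+1)^3$. ∎

### B.3 Proof of Theorem 3.2

We first note that $\mathbb E_P[(dQ/dP)^2]\le C_0^2$. For $\mathcal H_s$ we may take $C_0^2=4$. For $\mathcal G_R$ we may take $C_0^2=e^{4R^2}$, by joint convexity of $(a,b)\mapsto a^2/b$ and the identity $\int\gamma(y-v)^2/\gamma(y-v')\,dy=e^{(v-v')^2}$.

Let $L_0=2\log(2C_0/\varepsilon)\ge2$, and let $f$ be $(\log E)/L_0$ clipped to $[-1,1]$. Then
$$L_0(f+f^2/3)\le E-1.$$
For $|\log E|\le L_0$ this follows from (5). For larger $E$ it follows by monotonicity, and for smaller $E$ the left side is below $-1$. Hence $\mathbb E_P[f+f^2/3]\le0$.

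Since $x^2\le e^x$ for $x\ge0$, Cauchy–Schwarz gives
$$\mathbb E_Q(\log E-L_0)_+\le C_0\big(\mathbb E_P[Ee^{-L_0}]\big)^{1/2}\le\varepsilon/2.$$
Lemma B.1 thus provides a statistic $h$, not depending on $Q$, with
$$S_Q(h)\ge\frac{\mathbb E_Q\log E-\varepsilon/2}{20L_0}.$$
Run Algorithm 1 with accuracy $\varepsilon'=\varepsilon/(160L_0)$. By Lemma B.2,
$$\mathbb E_Q\log W\ge\frac{\mathbb E_Q\log E-\varepsilon}{80L_0A^2\log(2A/\varepsilon')}.$$
Lemma B.4 bounds the denominator by $\Psi(1/\varepsilon)$. ∎

### B.4 Proof of Theorem 3.3

**Lemma B.5.** *Let $\phi$ have level $1/4$ on $n$ observations, and let $k\ge1$ be an integer. From $2kn$ observations one can compute a statistic $|h|\le1$ with the following property. Whenever $\phi$ has power at least $3/4$ against $Q$, we have $S_Q(h)\ge1/(250n)$ with probability at least $1-2e^{-k/200}$.*

*Proof.* For an ordered $n$-tuple of observations, let $\Phi_j$ be one plus the average of $\phi$ when $x_{j+1},\dots,x_n$ are resampled from $K$. Put $\ell_j=\log(\Phi_j/\Phi_{j-1})$. Then $|\ell_j|\le1$, and $e^{\ell_j}$ has mean one when $x_j$ is resampled. The sum $V=\sum_j\ell_j=\log(\Phi_n/\Phi_0)$ lies in $[-1,1]$. By concavity of the logarithm,
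$$\mathbb E_QV\ge\tfrac34\log2-\log\tfrac54>0.29.$$

Denote the observations by $\xi_1,\xi_2,\dots$. For $kn<i\le2kn$, define $f_i(\xi)$ as an average of values of $\ell_j$. The average is over $j\le n$ and all tuples with $\xi$ in position $j$ and distinctly indexed members of $\xi_1,\dots,\xi_{i-1}$ elsewhere.

Regard $f_i$ as a fixed function given the past. Jensen's inequality gives $\mathbb E_Pe^{f_i}\le1$, so (5) gives $\mathbb E_P[f_i+f_i^2/3]\le0$. Put $s_i=\mathbb E_Q[f_i+f_i^2/6]$, and let $h$ be the average of the functions $(f_i+f_i^2/4)/20$. By Lemma B.1 and concavity, $S_Q(h)\ge\bar s/20$, where a bar denotes the average over $i$.

To bound $\bar s$, let $\Theta_i=(1-f_i(\xi_i)/7)^{-1}$. For $|x|\le1$ we have $(1-x/7)^{-1}\le1+(x+x^2/6)/7$. Conditioning successively on the past gives
$$\mathbb E\prod_i\Theta_ie^{-s_i/7}\le1.\tag{9}$$

Next, let $\mathcal A_i$ be generated by the multiset of the first $i$ observations and by all later observations. Let $U_i$ be the average of $V$ over ordered $n$-tuples of distinct indices at most $i$. Exchangeability gives $\mathbb E[f_i(\xi_i)\mid\mathcal A_i]=U_i/n$, and hence
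$$\mathbb E[\Theta_i^{-1}\mid\mathcal A_i]\le e^{-U_i/(7n)}.$$
The variables $\Theta_{i'}$ for $i'>i$ and $U_{i'}$ for $i'\ge i$ are $\mathcal A_i$-measurable. Conditioning successively, starting from the smallest index, gives
$$\mathbb E\prod_i\Theta_i^{-1}e^{U_i/(7n)}\le1.\tag{10}$$

By Cauchy–Schwarz, (9) and (10) imply $\mathbb E\exp\big(k(\bar U-n\bar s)/14\big)\le1$. Thus $n\bar s\ge\bar U-0.1$ except with probability $e^{-k/140}$.

Finally, $\bar U$ is a convex combination of means of $k$ independent copies of $V$. Hoeffding's (1963) bound for such combinations gives $\bar U\ge0.19$ except with probability $e^{-k/200}$. Outside both exceptional events, $S_Q(h)\ge0.09/(20n)\ge1/(250n)$. ∎

To prove the theorem, take $k=\lceil200\log(4/\beta)\rceil$ and bet nothing on the first $2kn$ observations. Then run Algorithm 1 with the learned $h$ and $\varepsilon=1/(2000n)$.

With probability at least $1-\beta/2$, Lemmas B.5 and B.2 give $\mathbb E_Q[1/W]\le1-r$ in each later round, where
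$$r=\frac1{2000\,nA^2\log(2A/\varepsilon)}.$$
Given the training data, these rounds are independent. By Markov's inequality, the wealth after $N'$ rounds is below $1/\alpha$ with probability at most $e^{-rN'}/\alpha$. Take $N'=\lceil r^{-1}\log(2/(\alpha\beta))\rceil$ and apply Lemma B.4. ∎

### B.5 Tools for the lower bounds

From now on, $X$ is uniform on $\{-1,1\}$. Let $\bar Q$ denote a law under which $Z$ is independent of $(X,Y)$.

Fix $Z$ and the predictor, and write $m_\pm=\widehat m(\pm1,Z)$. When $\widetilde X=-X$,
$$D=X\theta(Y-t),\qquad\theta=2(m_+-m_-),\qquad t=(m_++m_-)/2.$$
Otherwise $D=0$. Consequently
$$E_{\exp}=1+X\tanh\big(\eta\theta(Y-t)/2\big),\qquad \mathbb E_{\widetilde X}W=1+\tfrac\lambda2Xg\big(\theta(Y-t)\big).\tag{11}$$
For $|x|\le1$, we also have
$$\sqrt{1+x}=1+\frac x2-\frac{x^2}{2(1+\sqrt{1+x})^2}\le1+\frac x2-\frac{x^2}{16}.\tag{12}$$

**Lemma B.6.** *Suppose that under $\bar Q$,*
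$$|\mathbb E[X\psi(Y)]|\le\kappa\,\big(\mathbb E\psi(Y)^2\big)^{1/2}$$
*for all functions $\psi(y)=g(\theta(y-t))$ arising from concave bets. Then every concave bet has e-power at most $2\kappa^2$. Every learner using concave bets rejects by time $N$ with probability at most $\sqrt\alpha\,e^{N\kappa^2}$. The same holds after averaging over dummies.*

*Proof.* Condition on the past, the learner's randomness and $Z$. Let $x$ be the $L^2$ norm of $\lambda\psi(Y)/2$. Jensen's inequality over the dummies, followed by (11) and (12), gives
$$\mathbb E\sqrt W\le1+\kappa x/2-x^2/16\le1+\kappa^2.$$
Jensen's inequality gives the e-power bound. Ville's inequality, applied to the square root of the wealth divided by $(1+\kappa^2)^i$ at time $i$, gives the rejection bound. ∎

**Lemma B.7.** *Fix a function $p$ and $\delta>0$. The alternatives with $\mathbb E[Xp(Y)]=\delta$ and $\mathbb Ep(Y)^2\le3$ form an $n$-testable class for $n\ge200/\delta^2$.*

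*Proof.* Reject when $\sum X_ip(Y_i)>(3\sum p(Y_i)^2)^{1/2}$. Conditionally on the responses, Cantelli's inequality gives level $1/4$ under $\mathcal P_K$.

Under the alternative, each of the events $\sum p(Y_i)^2\le24n$ and $\sum X_ip(Y_i)\ge n\delta-\sqrt{24n}$ has probability at least $7/8$. Together they imply rejection, because $\sqrt{200}>\sqrt{24}+\sqrt{72}$. ∎

### B.6 Proof of Theorem 3.1

Define $\bar Q$ by taking $Y\sim\mathcal N(0,1)$ given $X=-1$, and $Y\sim\frac12\mathcal N(\frac14,1)+\frac12\mathcal N(-\frac14,1)$ given $X=1$.

Let $\psi(y)=\tanh(\theta'(y-t))$ for arbitrary $\theta'$ and $t$. Put $\tau=\min(|\theta'|,1)$ and $\bar\psi(v)=\mathbb E\psi(v+\zeta)$. Since $|\tanh''|\le1$ and $\int|\gamma''|\le1$, we have $|\bar\psi''|\le\tau^2$. Hence
$$|\mathbb E[X\psi(Y)]|=\tfrac14\big|\bar\psi(\tfrac14)+\bar\psi(-\tfrac14)-2\bar\psi(0)\big|\le\tau^2/64.$$
The density of $Y$ is at most $0.4$, and $\tanh(\tau/2)\ge0.46\tau$. Therefore
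$$\mathbb E\psi(Y)^2\ge0.6\,(0.46\tau)^2\ge\tau^2/8.$$
By (11) and (12), $\mathbb E\sqrt{E_{\exp}}\le1$ for every predictor and every $\eta$. The square root of the wealth is thus a supermartingale under $\bar Q$, and the rejection probability is at most $\sqrt\alpha$.

Now draw $\sigma$ uniformly. On the event that $Z_1,\dots,Z_N$ are distinct, the data have the same law as under $\bar Q$. That event fails with probability at most $N^2/k$. Some $\sigma$ does no better than the average, which proves the first claim.

For the predictor $1+x$ and any $\sigma$,
$$\mathbb E\operatorname{sign}(D)=\tfrac14\big(\mathbb P(\zeta>\tfrac34)+\mathbb P(\zeta>\tfrac54)-2\,\mathbb P(\zeta>1)\big)=:d.$$
Strict convexity of the normal tail on $(0,\infty)$ gives $d>0$. With $\lambda=d/4$, we get $\mathbb E[1/W]\le1-\lambda d+2\lambda^2=1-d^2/8$. Markov's inequality proves the second claim. ∎

### B.7 Proof of Theorem 3.4

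**Step 1: two Gaussian mixtures.** Let $J$ be large and odd, and put
$$p=q_J/\|q_J\|_\gamma,\qquad\delta=3^{-J}(2e)^{-3J}/\sqrt{J!},\qquad d=3J.$$
Define a linear functional $\Lambda$ on polynomials of degree at most $d$ by $\Lambda(v^j)=\delta\sqrt{j!}\,\langle p,e_j\rangle_\gamma$. These values are bounded by $\delta\sqrt{J!}$ in absolute value, and $\Lambda(1)=0$ because $p$ is odd.

Take $d+1$ equally spaced nodes spanning $[-1,1]$, with Lagrange polynomials $\ell_i$. The absolute coefficients of $\ell_i$ sum to at most $d^d/(i!(d-i)!)$. Let $\nu$ put mass $\Lambda(\ell_i)$ on the $i$th node. Then $\nu$ represents $\Lambda$, and its total variation satisfies
$$\|\nu\|\le\delta\sqrt{J!}\,(2d)^d/d!\le3^{-J}.$$
By (6), $\nu*\gamma=\gamma(\delta p+r)$, where $r$ is orthogonal to $p$. For large $J$,
$$\|r\|_\gamma^2\le\sum_{j>3J}1/j!\le\delta^23^{-J}.$$

For $x=\pm1$, let $\mu_x$ be the probability measure $|\nu|+x\nu$ plus an atom of mass $1-\|\nu\|$ at zero. Under $\bar Q$, let $Y$ given $X=x$ have density $\mu_x*\gamma$. The marginal density of $Y$ is at least $\gamma/2$, and
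$$\mathbb E[X\psi(Y)]=\langle\psi,\delta p+r\rangle_\gamma.\tag{13}$$

**Step 2: a test.** By (13), $\mathbb E[Xp(Y)]=\delta$. Gaussian hypercontractivity gives $\|p^2\|_\gamma\le3^J$ for a polynomial of degree $J$ and unit norm (Janson, 1997). By Cauchy–Schwarz, $\mathbb Ep(v+\zeta)^2\le3^Je^{1/2}$ for $|v|\le1$. Thus $\mathbb Ep(Y)^2\le1+e^{1/2}\le3$, and Lemma B.7 applies.

**Step 3: concave bets.** Let $\psi(y)=g(\theta(y-t))$ and $a=\max(|t|,1)/2$. Since $\mathbb P(|\zeta-t|\ge a)\ge1/2$, we have $\|\psi\|_\gamma^2\ge g(|\theta|a)^2/2$. Monotonicity and concavity give
$$|\psi(y)|\le g(|\theta|a)\max(1,|y-t|/a)\le3(1+|y|)\|\psi\|_\gamma.$$
By (7) and Lemma B.3, $\int(1+|y|)|p|\gamma\,dy\le CJ^{3/2}3^{-J/2}$. Substituting in (13) shows that Lemma B.6 holds with
$$\kappa^2\le CJ^33^{-J}\delta^2.$$

**Step 4: a regression class.** Let $Z$ be uniform on $[0,1)$ and independent of $X$. Consider all $|m|\le1$ such that $m(x,Z)$ has law $\mu_x$ for both values of $x$. Under each of them, $(X,Y)$ has the same law as under $\bar Q$. The class is therefore $n$-testable for $n\ge200/\delta^2$.

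Draw a member of the class by setting
$$m(x,z)=\mu_x^{-1}\big((kz+O_{\lfloor kz\rfloor})\bmod1\big),$$
where $\mu_x^{-1}$ is the quantile function and the $O_j$ are independent uniform variables on $[0,1)$. When the indices $\lfloor kZ_i\rfloor$ are distinct, the data have the same law as under $\bar Q$. Letting $k\to\infty$ shows that the infimum of the power over the class at time $N$ is at most $\sqrt\alpha\,e^{N\kappa^2}$. At $\alpha=1/4$, power $3/4$ therefore requires $N\ge\log(3/2)/\kappa^2$.

Given $n$, choose the largest odd $J$ with $200/\delta^2\le n$. Increasing $J$ by two multiplies $\delta^{-2}$ by $O(J^2)$, so $\delta^{-2}\ge cn/J^2$. Moreover $\log\delta^{-2}=J\log J+O(J)$, so $J=(1+o(1))\log n/\log\log n$. Hence
$$N\ge c\,n\,3^J/J^5=n^{1+(\log3-o(1))/\log\log n}.$$

**Step 5: Hölder responses.** Let $Z$ be constant, and put $p(y)=\sqrt2\sin(2\pi ky)$ and $\delta=ck^{-s}$. For small enough $c$, the conditional densities $1+x\delta p(y)$ belong to $\mathcal H_s$. Lemma B.7 applies, since $\mathbb E[Xp(Y)]=\delta$ and $\mathbb Ep(Y)^2=1$.

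For a concave bet, set $a=\max(|t-\frac12|,\frac12)/2$. Then $|y-t|\ge a$ on at least half of $[0,1]$, and $|y-t|\le4a$ throughout. As in Step 3, $\sup_{[0,1]}|\psi|\le6\|\psi\|_{L^2[0,1]}$.

The function $\psi$ is monotone. The primitive of $p$ that vanishes at $0$ also vanishes at $1$ and is $O(1/k)$. Integration by parts therefore gives Lemma B.6 with $\kappa\le C\delta/k$. Taking the largest $k$ with $200/\delta^2\le n$ yields
$$N\ge ck^2/\delta^2\ge c'n^{1+1/s}.$$

**Step 6: e-power.** For uniform binary $X$, the mutual information lies between $\frac12\mathbb E\big[\mathbb E[X\mid Y]^2\big]$ and $\mathbb E\big[\mathbb E[X\mid Y]^2\big]$. In Step 5, this second moment equals $\delta^2$. For the law $\bar Q$ of Step 1, it is at least $\delta^2/3$ by Step 2 and Cauchy–Schwarz, and at most $2\|\delta p+r\|_\gamma^2\le4\delta^2$.

Thus $I\asymp\delta^2$ in both cases. The bound $2\kappa^2$ of Lemma B.6 gives the two stated e-power bounds. ∎
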